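\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PRT}{\Pi^{\mathrm{RT}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Optimal Creator Compensation on a Content Platform with GenAI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the platform's single-period compensation problem in Chaimanowong's mean field model of creators who choose between manual work and generative AI (GenAI). The densities of tastes and of GenAI output are bounded above and away from zero. For every commission rate $\gamma$ and every smooth, increasing, strictly concave engagement function, an optimal scheme exists. If it pays anything, it tops up to a common level the revenue of content whose likelihood ratio passes a threshold. The remaining results assume Cobb--Douglas engagement with exponent $\alpha$. The top-up is a flat bonus when $\gamma\le\alpha(2-\alpha)^{2-\alpha}$, which improves the earlier bound $2\alpha/(1+\alpha)$, whereas for $\gamma$ near one every flat bonus can be suboptimal. Bonuses triggered by a revenue threshold can always secure half of the optimal profit, and no larger fraction holds uniformly in $\alpha$. Finally, if $\gamma\le\alpha(2-\alpha)^{2-\alpha}$ and the likelihood ratio is atomless, a platform that has observed the revenues of the uncompensated market can implement the exact optimum without an AI-detector.
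\end{abstract}

\section{Introduction}

A creator with access to generative AI (GenAI) can supply a content platform at almost no cost. The output follows the distribution of the model rather than the tastes of the audience, so mass adoption crowds some styles, starves others, and lowers engagement. The platform can respond by paying for content in the starved styles. But it usually cannot tell how an item was made. Each payment therefore also reaches the GenAI users whose output happens to qualify, which makes GenAI more attractive to everyone.

Chaimanowong (2026a) captured this trade-off in a mean field model. Tastes have density $p$, GenAI output has density $g$, the platform keeps a share $\gamma$ of revenue, and engagement is Cobb--Douglas with exponent $\alpha$ on consumers. Earlier work on the best payment rule falls under three headings.

\emph{Likelihood-ratio bonuses:} Let $r=p/g$. The main optimality result of Chaimanowong (2026a, Proposition 4.5) states that every scheme is weakly dominated by a flat bonus $w\one[r\ge\underline r]$, provided that the distribution of $r$ has a density and $\gamma\le 2\alpha/(1+\alpha)$. At $\alpha=1/2$ this requires $\gamma\le 2/3$, while the examples in that paper use $\gamma=0.85$ and $\gamma=0.9$. The paper also observes that evaluating $r$ amounts to having an AI-detector.

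\emph{Revenue thresholds:} To avoid detection, the same paper pays a bonus to content whose own revenue reaches a threshold. It characterizes the equilibria and shows that each such scheme acts as some flat likelihood-ratio bonus. Its revision (Chaimanowong 2026b) states that revenue thresholds are optimal within a family of implementable schemes, and adds a dynamic analysis.\footnote{Numbered results are cited from the April version. Our account of the revision rests on its abstract and opening sections.} Neither statement measures the loss relative to the best of all schemes.

\emph{Contracts under limited liability:} Rewarding outcomes with a high likelihood ratio is a classical principle of moral hazard (Holmstr\"om 1979). Innes (1990) derived threshold contracts for a risk-neutral agent and showed that a monotonicity constraint changes the optimum. D\"utting, Roughgarden and Talgam-Cohen (2019) bounded the worst-case loss of simple contracts, including monotone ones. These models have a single agent. Here the revenue from an item depends on what all other creators produce.

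We obtain the following results for the single-period model.
\begin{enumerate}
\item For every commission rate and every smooth, increasing, strictly concave engagement function, an optimal scheme exists. If it pays anything, it tops up revenue to a common level on an upper level set of $r$ and pays nothing elsewhere. Atoms of $r$ are allowed, and an atom at the threshold may be split (Proposition \ref{prop:opt}).
\item In the Cobb--Douglas case the top-up is flat whenever $\gamma\le\alpha(2-\alpha)^{2-\alpha}$ (Proposition \ref{prop:flat}). This enlarges the earlier range for every $\alpha$, and at $\alpha=1/2$ it reaches $0.918$. Some restriction is necessary: above an explicit rate, about $0.96$ at $\alpha=1/2$, there are markets where no flat bonus is optimal (Proposition \ref{prop:notflat}).
\item If the support of $r$ is an interval and compensation can raise profit, no revenue threshold is optimal (Proposition \ref{prop:never}). In the Cobb--Douglas case revenue thresholds nevertheless secure half of the optimal profit, and this is tight as $\alpha\to0$ (Propositions \ref{prop:half} and \ref{prop:tight}).
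\item In the Cobb--Douglas case with $\gamma\le\alpha(2-\alpha)^{2-\alpha}$ and $r$ atomless, the exact optimum is the unique equilibrium of a bonus based on the revenues of the \emph{uncompensated} market. The platform needs no knowledge of $g$ (Proposition \ref{prop:blind}).
\end{enumerate}

The model descends from the competition between humans and GenAI studied by Yao et al.\ (2024). Related design problems include procurement from creators (Ai, Simchi-Levi and Xu 2025), payment for training data (Keinan and Ben-Porat 2025; Luo et al.\ 2026), and disclosure of GenAI use (Wu, Zhang and Mehra 2026). Our proofs use three standard tools: water-filling, an exchange argument of Neyman--Pearson type, and the monotonicity argument for uniqueness in mean field games (Lasry and Lions 2007). The idea of shifting compensation from low to high $r$ is already in Chaimanowong (2026a), as a local perturbation. We give an exact global version. No proof below relies on the results of that paper.

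\section{Model}\label{sec:model}

Let $\X\subset\mathbb R^d$ be compact. All densities on $\X$ are measurable, bounded, and bounded away from zero. Equalities and inclusions are understood up to null sets.

\subsection{Basic Setups}

Consumers and creators each have unit mass and probability density $p$. Creator $x$ can make the item $x$ by hand at cost $c>0$, or draw an item from the probability density $g$ for free. Write $P$ and $G$ for the two distributions and $\E$ for expectation under $P$. Put
\[
r:=p/g,\qquad s:=g/p,\qquad\text{so that } dG=s\,dP \text{ and } \E s=1 .
\]
A \emph{strategy} is a measurable $h:\X\to[0,1]$, the probability of manual work. It determines the GenAI share $m$, the supply per consumer $u$, and the content density $q$:
\[
m:=1-\E h,\qquad u:=h+ms,\qquad q:=up .
\]
Note that $\E u=1$.

\subsection{Revenue Production}

Supply $u$ generates engagement $f(u)$ per consumer, where $f:(0,\infty)\to(0,\infty)$ is continuously differentiable, increasing and strictly concave. The platform keeps a share $\gamma\in(0,1)$, and creators receive $\kappa:=1-\gamma$. The raw revenue of the item $x$ is
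\[
V(x):=v(u(x)),\qquad v(u):=\kappa f(u)/u .
\]
The function $v$ is continuous and strictly decreasing. The \emph{Cobb--Douglas case} is $f(u)=u^{1-\alpha}$ with $\alpha\in(0,1)$, so that $v(u)=\kappa u^{-\alpha}$.

\subsection{Compensation Schemes}

\begin{definition}
A \emph{scheme} specifies, for each content density $q$, an integrable payment $W(x;q)\ge0$ to whoever posts the item $x$. It is \emph{$\X$-based} if it does not depend on $q$. It is a \emph{revenue-threshold} scheme if $W=w\one[V\ge\underline v]$ for constants $w,\underline v\ge0$.
\end{definition}

\subsection{Summary and Equilibrium Concept}

Given a scheme and a strategy, abbreviate $W(\cdot\,;q)$ to $W$ and set
\[
T:=V+W,\qquad K:=c+\int T\,dG .
\]
Manual work earns creator $x$ the amount $T(x)-c$, and GenAI earns her $K-c$.

\begin{definition}
A strategy is an \emph{equilibrium} if $h=0$ on $\{T<K\}$ and $h=1$ on $\{T>K\}$. An \emph{outcome} is a scheme together with one of its equilibria. It is \emph{active} if $W\neq0$, and its profit is
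\[
\Pi:=\gamma\,\E f(u)-\E[uW]=\E f(u)-\E[uT].
\]
Let $\Pi^*$ be the supremum of $\Pi$ over all outcomes. An outcome attaining it is \emph{optimal}.
\end{definition}

\begin{lemma}\label{lem:account}
In every outcome the set $\{T<K\}$ has positive measure, $m>0$, and
\begin{equation}\label{eq:account}
\Pi=\E f(u)+mc-K-\E(T-K)_+ .
\end{equation}
An $\X$-based scheme or a revenue-threshold scheme has at most one equilibrium.
\end{lemma}

\subsection{Discussion and Comments}

The Cobb--Douglas case is the model of Chaimanowong (2026a), whose $\beta$ is our $1-h$. We omit the option of producing nothing, since GenAI strictly dominates it. As in Chaimanowong (2026b), densities need not be upper semicontinuous. We impose the equilibrium conditions almost everywhere, as null sets affect neither $m$, $K$ nor profit.

\section{Uncompensated Equilibrium}

We first describe the most even supply compatible with a GenAI share $m\in(0,1]$. Let $\ell(m)$ be the largest $\ell$ with $\E\max\{\ell,ms\}=1$, and define
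\begin{gather*}
u_m:=\max\{\ell(m),ms\},\qquad A_m:=\{ms>\ell(m)\},\qquad F(m):=\E f(u_m),\\
\Delta(m):=c-\int_{A_m}\big(v(\ell(m))-v(ms)\big)\,dG .
\end{gather*}
At the supply $u_m$ and with no compensation, $\Delta(m)$ is the advantage of GenAI over manual work for the best-placed creators.

\begin{lemma}\label{lem:base}
\leavevmode
\begin{enumerate}
\item The functions $\ell$, $F$ and $\Delta$ are continuous and nonincreasing, and $0<\ell\le1$. The function $F$ is concave, and $F(m)=\max\{\E f(u):u\ge ms,\ \E u=1\}$. Moreover
\begin{equation}\label{eq:mean}
\kappa F(m)=v(\ell(m))-m\,(c-\Delta(m)).
\end{equation}
\item There is a largest $m_0\in(0,1]$ with $\Delta(m_0)\ge0$. We have $\Delta(m)>0$ for $m<m_0$, and $\Delta(m_0)=0$ if $m_0<1$.
\item Under $W=0$ the unique equilibrium has share $m_0$, supply $u_{m_0}$ and profit $\Pi_0:=\gamma F(m_0)$. Every outcome with $m\ge m_0$ has $\Pi\le\Pi_0$, with strict inequality if it is active.
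\end{enumerate}
\end{lemma}

The equilibria in this lemma and in Lemma \ref{lem:rt} are those of Chaimanowong (2026a, \S5), written for general $f$ and indexed by $m$.

\section{Compensation Schemes}

\subsection{The Optimal Scheme}

\begin{proposition}[Optimal Compensation]\label{prop:opt}
Let $f,\gamma,c,p,g$ be as in \S\ref{sec:model}.
\begin{enumerate}
\item The profit $\Pi^*$ is attained at the unique equilibrium of an $\X$-based scheme.
\item Every active optimal outcome has $m<m_0$ and takes the following form. There are numbers $\underline r>0$ and $\lambda\ge\ell(m)$, and a set $S$ with $0<P(S)<1$ and
\[
\{r>\underline r\}\subset S\subset\{r\ge\underline r\},
\]
such that $h=W=0$ outside $S$, while on $S$
\begin{equation}\label{eq:form}
h>0,\qquad u=\min\{\lambda,\,1+m/r\},\qquad W=K-v(u)>0 .
\end{equation}
\end{enumerate}
\end{proposition}

Manual work is sustained only by the risk that a GenAI draw lands outside $S$ and earns less than $K$. For a given size of this risk, the platform does best to leave unpaid the styles that GenAI oversupplies the most. Inside $S$ it equalizes supply at a level $\lambda$, as far as it can.

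The obstacle is the constraint $h\le1$. Where $1+m/r<\lambda$, every local creator already works by hand and supply still falls short of $\lambda$. Raw revenue is higher there, so a smaller top-up suffices. Thus the optimal payment jumps up at $\underline r$ and is \emph{nonincreasing} in $r$ on $S$.

\subsection{Flat Bonuses}

Define
\[
\gamma_1(\alpha):=\alpha(2-\alpha)^{2-\alpha}.
\]

\begin{proposition}[Flat Bonus]\label{prop:flat}
In the Cobb--Douglas case with $\gamma\le\gamma_1(\alpha)$, every active optimal outcome has $\lambda\le1$ in \eqref{eq:form}. Hence $u=\lambda$ on $S$ and $W=w\one_S$ for a constant $w>0$. In particular, if $r$ is atomless under $P$, then $\Pi^*$ is attained by a scheme $w\one[r\ge\underline r]$ with $w\ge0$.
\end{proposition}

Since $(2-\alpha)^{2-\alpha}>2-\alpha>2/(1+\alpha)$, this contains Proposition 4.5 of Chaimanowong (2026a) and extends its range for every $\alpha$. In \S\ref{sec:ex1} we show that the conclusion can fail once $\gamma$ exceeds
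\[
\gamma_2(\alpha):=1-\frac{(1-\alpha)^3(1+\alpha^2)}{(1+\alpha)^2(1+2\alpha-\alpha^2)} .
\]
The table shows that $\gamma_1$ has the correct order at both ends of the range of $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
 & $\alpha\to0$ & $\alpha=1/2$ & distance from $1$ as $\alpha\to1$\\
\hline
earlier bound $2\alpha/(1+\alpha)$ & $\sim2\alpha$ & $0.6667$ & $\sim(1-\alpha)/2$\\
flat up to $\gamma_1(\alpha)$ & $\sim4\alpha$ & $0.9186$ & $\sim(1-\alpha)^3/2$\\
can fail above $\gamma_2(\alpha)$ & $\sim7\alpha$ & $0.9603$ & $\sim(1-\alpha)^3/4$\\
\hline
\end{tabular}
\end{center}

\section{Equilibrium Analysis}

We now compare the optimum with the equilibria of two kinds of schemes whose payments do not refer to $r$.

\subsection{Thresholds on Current Revenue}

Let $\PRT$ be the supremum of profit over revenue-threshold outcomes. Taking $w=0$ gives $\PRT\ge\Pi_0$.

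\begin{lemma}\label{lem:rt}
Every revenue-threshold outcome has $T\le K$ and $u=u_m$, and its set $\{T<K\}$ is $A_m$ or $\X$. Conversely, if $m\le m_0$ and $G(A_m)>0$, some revenue-threshold outcome has profit
\begin{equation}\label{eq:rtprofit}
\gamma F(m)-\Delta(m)\left(1-m+\frac{G(A_m^c)}{G(A_m)}\right).
\end{equation}
\end{lemma}

A flat bonus has two free parameters, the paid set and the supply level on it. A revenue threshold ties them together, because supply cannot jump at the edge of the paid set. The optimum needs such a jump.

\begin{proposition}\label{prop:never}
Suppose that the support of the distribution of $r$ under $P$ is an interval. In no active optimal outcome is $T$ a nondecreasing function of $V$. In particular, if $\Pi^*>\Pi_0$, then no revenue-threshold outcome is optimal.
\end{proposition}

Near the edge of the paid set, a revenue threshold pays the full bonus to styles that are supplied almost entirely by GenAI. Dropping them costs little engagement and makes GenAI less attractive. The gain from this and from all other changes is bounded as follows.

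\begin{proposition}[Half of the Optimum]\label{prop:half}
In the Cobb--Douglas case, for all $\gamma,c,p,g$ as in \S\ref{sec:model},
\[
\Pi^*\le\max\{2-\alpha^2,\,1+\alpha\}\,\PRT<2\,\PRT .
\]
\end{proposition}

The proof averages over a family of revenue thresholds. If much of the bonus leaks to GenAI users throughout the family, then GenAI must serve consumers well, and the uncompensated profit is already large.

\subsection{Thresholds on Past Revenue}

Suppose that the market has run once without compensation, and runs again with new short-lived creators and the same parameters. The platform knows $\alpha,\gamma,c$ and $p$, but not $g$. It has observed the earlier revenue $V^\circ:=v(u_{m_0})$ of each item. In the Cobb--Douglas case it can therefore compute
\[
u^\circ:=(\kappa/V^\circ)^{1/\alpha}=u_{m_0},\qquad \overline V:=\esssup V^\circ,\qquad \Pi_0=\gamma\,\E f(u^\circ).
\]
Take $\tau\in(0,1]$ and a cutoff $\hat v\le\overline V$ such that $A:=\{V^\circ<\hat v\}$ has $0<P(A)<1$. Put
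\begin{gather*}
Q:=\int_Au^\circ\,dP,\qquad R:=\int_Af(u^\circ)\,dP,\qquad
\hat\lambda:=\frac{1-\tau Q}{1-P(A)},\qquad \hat K:=\frac{cm_0+\kappa\tau^{-\alpha}R}{Q},\\
\hat\Pi(\tau,\hat v):=\tau^{1-\alpha}R+(1-P(A))\,\hat\lambda^{1-\alpha}+\tau m_0c-\hat K .
\end{gather*}
Call $(\tau,\hat v)$ \emph{admissible} if $\tau(\kappa/\hat v)^{1/\alpha}\le\hat\lambda\le1$.

\begin{proposition}[The Optimum Without a Detector]\label{prop:blind}
Consider the Cobb--Douglas case with $\gamma\le\gamma_1(\alpha)$ and $r$ atomless under $P$.
\begin{enumerate}
\item If $P(V^\circ=\overline V)=0$ then $m_0=1$. Otherwise $m_0=(\overline V-\E[u^\circ V^\circ])/c$. Thus $\hat\Pi$ can be computed without $g$.
\item If no admissible pair has $\hat\Pi>\Pi_0$, then $W=0$ is optimal. Otherwise $\hat\Pi$ has an admissible maximizer, and for any such maximizer the unique equilibrium of
\[
W(x):=\big(\hat K-\kappa\hat\lambda^{-\alpha}\big)\,\one[V^\circ(x)\ge\hat v]
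\]
has profit $\Pi^*$.
\end{enumerate}
\end{proposition}

Uncompensated revenue reveals $r$ only in the styles where nobody works by hand. The point of the proof is that these include all the styles that the optimum leaves unpaid.

\section{Examples}

Both examples are Cobb--Douglas, with $\X=[0,1]$ and $p=1$, so that $s=g$.

\subsection{A Market Where Flat Bonuses Fail}\label{sec:ex1}

Let $\theta:=(1-\alpha)/2$ and $a:=1-\theta$, and let $g_n$ be the probability density proportional to
\[
\frac{1+x}{n}+a\,\one[x\ge1/n]+\theta n\,\one[x\ge1-1/n].
\]
This GenAI model nearly misses one small niche and spends a fraction close to $\theta$ of its output on another. As $g_n$ is piecewise linear with positive slope, the distribution of $r$ has a density. We choose the cost so that
\begin{equation}\label{eq:cost}
\theta^2f'(a)+\kappa\theta f(a)<c<(1-\alpha)(1-f(a))-\alpha\kappa f(a).
\end{equation}

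\begin{proposition}\label{prop:notflat}
Let $\alpha\in(0,1)$ and $\gamma_2(\alpha)<\gamma<1$. Then \eqref{eq:cost} has a solution $c$. For any such $c$ and all large $n$, no optimal outcome for $g_n$ has a payment of the form $w\one_B$ with $w\ge0$ and $B\subset\X$ measurable.
\end{proposition}

An optimal outcome exists, so it strictly beats every flat bonus. The restriction on $\gamma$ in the earlier result can therefore be weakened but not removed.

\subsection{A Market Where Revenue Thresholds Lose Almost Half}

Fix $\gamma\in(0,1)$, and take $\zeta\in(0,1)$ small enough that $c:=(1-\zeta^2)(1-\gamma\zeta^2)$ exceeds $\kappa$. For small $\alpha$ put $\varepsilon:=e^{-1/\alpha^2}$. Divide $[0,1]$ into intervals $I_1,I_2,I_3$ of lengths $1-\zeta-\varepsilon$, $\zeta$ and $\varepsilon$. Let $g=\varepsilon$ on $I_1$ and $g=\zeta$ on $I_2$, and spread the remaining mass uniformly over $I_3$.

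\begin{proposition}\label{prop:tight}
In this market
\[
\liminf_{\alpha\to0}\frac{\Pi^*}{\PRT}\ge\frac{(1-\zeta)(2-\zeta^2)}{1+2\zeta}.
\]
Hence, for every $\gamma$, the factor $2$ in Proposition \ref{prop:half} cannot be replaced by a smaller constant independent of $\alpha$.
\end{proposition}

The platform would like to pay for $I_1$ alone and fill it with manual work. A revenue threshold cannot lift the supply of $I_1$ above that of $I_2$, and once it pays for $I_2$ the bonus leaks to GenAI users.

\section{Conclusion}

When compensation raises profit in the single-period model, the optimal scheme guarantees a common level of earnings to content with a high likelihood ratio. Under Cobb--Douglas engagement it is a flat bonus for $\gamma\le\gamma_1(\alpha)$. If in addition $r$ is atomless, past revenue can replace a detector at no loss, whereas a threshold on current revenue carries only the guarantee of Proposition \ref{prop:half}.

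We have not located the exact rate between $\gamma_1$ and $\gamma_2$ at which flat bonuses first fail, nor the worst-case ratio $\Pi^*/\PRT$ for a fixed $\alpha$. Proposition \ref{prop:blind} assumes exact observations and an unchanged GenAI model. Noisy revenues, retraining, and long-lived creators who can manipulate the first period would each require further analysis.

\appendix
\begin{center}
{\Large Appendix}
\end{center}
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:account}}
\begin{proof}
Since $\int(K-T)\,dG=c>0$, the set $\{T<K\}$ has positive measure. There $h=0$, so $m>0$. For any strategy $h'$, with share $m'$ and supply $u'$,
\begin{equation}\label{eq:identity}
\E[u'T]+m'c=\E[h'T]+m'K=K+\E[h'(T-K)].
\end{equation}
In equilibrium $h(T-K)=(T-K)_+$. This gives \eqref{eq:account}, and shows that $h'=h$ maximizes \eqref{eq:identity}.

Let $h$ and $h'$ be two equilibria of one scheme, with total revenues $T$ and $T'$. Adding the two maximality inequalities gives $\E[(u-u')(T-T')]\ge0$. For both kinds of scheme, $T(x)$ is a strictly decreasing function of $u(x)$. Hence $u=u'$, $T=T'$ and $K=K'$. On $\{T<K\}$ we have $ms=u=m's$, so $m=m'$ and $h=h'$.
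\end{proof}

\subsection{Proof of Lemma \ref{lem:base}}
\begin{proof}
\emph{Part 1:} The function $(\ell,m)\mapsto\E\max\{\ell,ms\}$ is continuous, convex and nondecreasing in each variable. It is at least $\ell$, and it is at most $1$ at $\ell=\essinf s$. Therefore $\ell(m)\in[\essinf s,1]$, and $\ell(\cdot)$ is nonincreasing, concave and upper semicontinuous, hence continuous. It follows that $F$ is continuous, and that
\[
c-\Delta(m)=\int\big(v(\ell(m))-v(ms)\big)_+dG
\]
is continuous and nondecreasing, and strictly increasing where it is positive.

If $u\ge ms$ and $\E u=1$, concavity gives
\[
\E f(u)-F(m)\le\E\big[(f'(u_m)-f'(\ell(m)))(u-u_m)\big]\le0,
\]
because the first factor vanishes off $A_m$, while on $A_m$ it is negative and $u\ge u_m$. This proves the variational formula, which shows that $F$ is nonincreasing and concave. Finally,
\[
\kappa F(m)=\E[u_mv(u_m)]=v(\ell(m))-\E\big[u_m\big(v(\ell(m))-v(u_m)\big)\big].
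\]
The last integrand vanishes off $A_m$, and $u_m\,dP=m\,dG$ on $A_m$. This gives \eqref{eq:mean}.

\emph{Part 2:} For $m\le1/\sup s$ we have $\ell(m)=1$ and $\Delta(m)=c$. The claims follow from the continuity and strict monotonicity just noted.

\emph{Part 3:} The strategy $h=(\ell(m)-ms)_+$ has share $m$ and supply $u_m$. If a bonus $w\ge0$ is paid on $A_m^c$, then
\begin{equation}\label{eq:TK}
T<v(\ell(m))\text{ on }A_m,\quad T=v(\ell(m))+w\text{ on }A_m^c,\quad K=v(\ell(m))+\Delta(m)+wG(A_m^c).
\end{equation}
Take $m=m_0$ and $w=0$. Then $T\le K$. If $m_0<1$ then $T=K$ on $A_{m_0}^c$, and if $m_0=1$ then $h=0$. In both cases $h$ is an equilibrium, and it is unique by Lemma \ref{lem:account}. Any outcome with $m\ge m_0$ has $\Pi\le\gamma F(m)-\E[uW]\le\Pi_0-\E[uW]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:opt}}\label{app:opt}
\begin{proof}
A \emph{plan} is a pair $(h,A)$, where $h$ is a strategy with $m\le m_0$ and $A$ is a set of positive measure on which $h=0$. In particular $m\ge P(A)>0$. Define
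\[
k(m,A):=\frac{c+\int_Av(ms)\,dG}{G(A)},\qquad J(h,A):=\E f(u)+mc-k(m,A),
\]
and let $J^*$ be the supremum of $J$ over plans. The number $k=k(m,A)$ solves $\int_A(k-v(ms))\,dG=c$. Hence, for any $A'$ of positive measure,
\begin{equation}\label{eq:swap}
G(A')\big(k(m,A')-k\big)=\int_{A\setminus A'}(k-v(ms))\,dG-\int_{A'\setminus A}(k-v(ms))\,dG .
\end{equation}
For $m\le m_0$ we have $\Delta(m)\ge0$, so $\int_A\big(v(\ell(m))+\Delta(m)-v(ms)\big)\,dG\le c$. Therefore
\begin{equation}\label{eq:klower}
k(m,A)\ge v(\ell(m))+\Delta(m).
\end{equation}

\emph{Part 1 (Plans bound profit):} Take an outcome with $m\le m_0$ and let $A=\{T<K\}$. Then $(h,A)$ is a plan, which we call the plan of the outcome. We have
\[
c=\int(K-T)\,dG\le\int_A(K-v(ms))\,dG,
\]
with equality exactly when $W=0$ on $A$ and $T=K$ off $A$. So $K\ge k(m,A)$, and \eqref{eq:account} gives $\Pi\le J(h,A)$. Equality requires
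\begin{equation}\label{eq:equality}
K=k(m,A),\qquad W=(K-v(u))\one_{A^c}.
\end{equation}
In particular $\Pi_0\le J^*$. Lemma \ref{lem:base} covers the outcomes with $m>m_0$, so $\Pi^*\le J^*$.

\emph{Part 2 (Sorting by likelihood ratio):} Call $A$ \emph{sorted} if $\{s>\sigma\}\subset A\subset\{s\ge\sigma\}$ for some $\sigma>0$. Order $\X$ by decreasing $s$, breaking ties by the first coordinate. As $P$ has a density, the initial segments form a nested family of sorted sets $B_\phi$, $\phi\in[0,1]$, with $P(B_\phi)=\phi$.

Given a plan $(h,A)$, choose $A'=B_\phi$ with $G(A')=G(A)$, and let $\sigma$ be its threshold. Put $C=A\setminus A'$ and $C'=A'\setminus A$. Then $G(C)=G(C')$, with $s\le\sigma$ on $C$ and $s\ge\sigma$ on $C'$. If these sets are null, $A$ is already sorted. Otherwise let $\eta:=\int_{C'}h\,dP/G(C')$, and define
\[
h'=\eta s\text{ on }C,\qquad h'=0\text{ on }C',\qquad h'=h\text{ elsewhere}.
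\]
On $C$ we have $h'\le\sigma P(C')/G(C')\le1$. Also $\E h'=\E h$, so $(h',A')$ is a plan with the same $m$.

The function $\Phi(y):=\int_0^yf'((m+t)\sigma)\,dt$ is concave. The engagement gained on $C$ is
\[
\int_C\int_0^\eta f'((m+t)s)\,dt\,dG\ge G(C)\,\Phi(\eta).
\]
By Jensen's inequality, the engagement lost on $C'$ is
\[
\int_{C'}\int_0^{h/s}f'((m+t)s)\,dt\,dG\le\int_{C'}\Phi(h/s)\,dG\le G(C')\,\Phi(\eta).
\]
So engagement does not fall. Since $v$ is strictly decreasing, $k(m,A')\le k(m,A)$, with equality only if $s=\sigma$ on $C\cup C'$. Thus $J(h',A')\ge J(h,A)$, and the inequality is strict unless $A$ is sorted.

\emph{Part 3 (Equalizing supply):} Fix the $m$ and $A$ of a plan $(h,A)$, and put
\[
h^\lambda:=\min\{1,(\lambda-ms)_+\}\one_{A^c},\qquad u^\lambda:=h^\lambda+ms .
\]
The mean of $h^\lambda$ is continuous in $\lambda$. It is at most $1-m$ at $\lambda=\ell(m)$, and equals $P(A^c)\ge1-m$ at $\lambda=1+\sup s$. Choose $\lambda$ between these values with $\E h^\lambda=1-m$. Then
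\[
\E f(u)-\E f(u^\lambda)\le\E\big[(f'(u^\lambda)-f'(\lambda))(h-h^\lambda)\big]\le0 .
\]
Indeed $h=h^\lambda$ on $A$. Off $A$, $u^\lambda>\lambda$ forces $h^\lambda=0$, and $u^\lambda<\lambda$ forces $h^\lambda=1$. By strict concavity, the first inequality is strict unless $h=h^\lambda$.

\emph{Part 4 (A best plan exists):} By Parts 2 and 3, there is a maximizing sequence of plans $(h^{\lambda_n},B_{\phi_n})$ with shares $m_n$ and bounded $\lambda_n$. Since $J(h,A)\le f(1)+c-c/G(A)$, the numbers $\phi_n$, and hence $m_n\ge\phi_n$, stay away from zero. Along a subsequence $(m_n,\phi_n,\lambda_n)$ converges. The indicators $\one_{B_{\phi_n}}$ and the strategies then converge in $L^1$, and the supplies stay in a compact subset of $(0,\infty)$. The limit is a plan with $J=J^*$.

\emph{Part 5 (Every best plan can be implemented):} Let $(h,A)$ attain $J^*$, and let $k=k(m,A)$. By Parts 2 and 3, $A$ is sorted and $h=h^\lambda$ for some $\lambda\ge\ell(m)$.

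We have $v(ms)\le k$ on $A$. Otherwise, by \eqref{eq:swap}, replacing $A$ with $A\cap\{v(ms)\le k\}$ would raise $J$; this set has positive measure because $c>0$. Off $A$ we have $u\ge\min\{\lambda,1\}\ge\ell(m)$, so \eqref{eq:klower} gives
\begin{equation}\label{eq:positive}
k-v(u)\ge\Delta(m)\ge0\quad\text{on }A^c .
\end{equation}
Hence the fixed function $W:=(k-v(u))\one_{A^c}$ is an $\X$-based scheme. Under $h$ it gives $T\le k$ on $A$, $T=k$ off $A$, and $K=k$. So $h$ is an equilibrium, with profit $J^*$ by \eqref{eq:account}. It is unique by Lemma \ref{lem:account}. This proves $\Pi^*=J^*$ and the first claim.

\emph{Part 6 (Every optimum has the stated form):} An inactive outcome has $m=m_0$, and an active optimal one has $m<m_0$, both by Lemma \ref{lem:base}. So the plan $(h,A)$ of any optimal outcome attains $J^*$, and \eqref{eq:equality} holds.

Suppose that the outcome is active, and let $S=A^c$. Then $0<P(S)<1$. Since $A$ is sorted, $S$ lies between $\{r>\underline r\}$ and $\{r\ge\underline r\}$ for $\underline r=1/\sigma$. By \eqref{eq:positive}, $W\ge\Delta(m)>0$ on $S$. If $S\cap\{h=0\}$ had positive measure, then $v(ms)=v(u)<k$ there, and adding it to $A$ would raise $J$ by \eqref{eq:swap}. So $h=h^\lambda>0$ on $S$, which gives \eqref{eq:form}.
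\end{proof}

We keep the notation of this proof below. In the Cobb--Douglas case we also write
\begin{equation}\label{eq:rho}
\rho:=\frac1{G(A)}\int_A(ms)^{-\alpha}dG,\quad\text{so that}\quad k(m,A)=\frac c{G(A)}+\kappa\rho,\qquad\frac{\partial k}{\partial m}=-\frac{\alpha\kappa\rho}m .
\end{equation}

\subsection{Proof of Proposition \ref{prop:flat}}
\begin{proof}
Take an active optimal outcome with plan $(h,A)$, and suppose that $\lambda>1$. We show that $\gamma>\gamma_1(\alpha)$. Put
\[
z:=\int_Au\,dP=mG(A),\qquad b:=\essinf_Ams .
\]
Since $u>1$ on $S$ and $\E u=1$, we have $z<P(A)<1$ and so $b<1$. Also $\rho=z^{-1}\int_Af(u)\,dP\ge b^{1-\alpha}$. As $A$ is sorted, $ms\le b$ on $S$, and therefore $h\ge1-b>0$ on $S$.

\emph{Part 1 (Raising the GenAI share):} Subtract $\epsilon\,(s+G(A)/P(S))$ from $h$ on $S$. This raises $m$ by $\epsilon$. As $m<m_0$, it yields a plan for small $\epsilon>0$. Supply rises by $\epsilon s$ on $A$ and falls by $\epsilon G(A)/P(S)$ on $S$. The derivative of $J$ at $\epsilon=0$ cannot be positive, so
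\[
(1-\alpha)\rho\,G(A)-G(A)\,\E[f'(u)\mid S]+c+\alpha\kappa\rho/m\le0 .
\]
On $S$ we have $f'(u)<1-\alpha$. Dividing by $G(A)$ and using \eqref{eq:rho},
\begin{equation}\label{eq:foc1}
(1-\alpha)(1-\rho)>K-\kappa\rho+\alpha\kappa\rho/z .
\end{equation}

\emph{Part 2 (Enlarging the paid set):} Choose $C_n\subset A\cap\{ms\le b+1/n\}$ with $0<P(C_n)\le1/n$. Remove $C_n$ from $A$, set $h=1-ms$ on it, and lower $h$ on $S$ by the constant that keeps $m$ fixed. For large $n$ this is a plan. The change in $\E f(u)$, divided by $P(C_n)$, tends to
\[
f(1)-f(b)-(1-b)\,\E[f'(u)\mid S]\ \ge\ D:=\alpha+(1-\alpha)b-b^{1-\alpha}.
\]
By \eqref{eq:swap}, the change in $k$, divided by $P(C_n)$, tends to $b(K-v(b))/z$. Optimality gives
\begin{equation}\label{eq:foc2}
K\ge\kappa b^{-\alpha}+zD/b .
\end{equation}

\emph{Part 3 (Combining the two):} From \eqref{eq:foc1} and \eqref{eq:foc2},
\[
1-\alpha>\kappa b^{-\alpha}+zD/b+\rho\,(1-\alpha-\kappa+\alpha\kappa/z).
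\]
The last bracket is at least $(1-\alpha)\gamma>0$, so we may replace $\rho$ by $b^{1-\alpha}$. Put $y:=b^{\alpha-1}-1>0$ and $\nu:=1/(1-\alpha)$, so that $1/b=(1+y)^\nu$. Multiplying by $zb^{\alpha-1}$ and rearranging gives
\begin{equation}\label{eq:LM}
(1-\alpha)zy>\kappa zL(y)+z^2M(y)+\alpha\kappa,
\end{equation}
where
\[
L(y):=(1+y)^\nu-1,\qquad M(y):=\alpha(1+y)^{\nu+1}+(1-\alpha)(1+y)-(1+y)^\nu .
\]
The function $L$ is convex with $L(0)=0$, so $zL(y)\ge L(zy)$. Using $\alpha\nu=\nu-1$, we find $M(0)=M'(0)=0$ and
\[
M'''(y)=(\nu-1)(1+y)^{\nu-3}\big((\nu^2-1)y+2\nu-1\big)>0 .
\]
Hence $M(y)/y^2=\int_0^1(1-t)M''(ty)\,dt$ is increasing, and $z^2M(y)\ge M(zy)$. With $Y:=1+zy$, inequality \eqref{eq:LM} therefore implies
\[
(1-\alpha)(Y-1)>\kappa(Y^\nu-1)+\alpha Y^{\nu+1}+(1-\alpha)Y-Y^\nu+\alpha\kappa,
\]
that is, $\gamma\,(Y^\nu-(1-\alpha))>\alpha Y^{\nu+1}$. In terms of $\xi:=Y^{-\nu}$ this reads
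\[
\gamma\,\xi^{1-\alpha}\big(1-(1-\alpha)\xi\big)>\alpha .
\]
The factor multiplying $\gamma$ is largest at $\xi=1/(2-\alpha)$, where it equals $(2-\alpha)^{\alpha-2}$. So $\gamma>\gamma_1(\alpha)$.

Thus $\gamma\le\gamma_1(\alpha)$ forces $\lambda\le1$, and \eqref{eq:form} gives $u=\lambda$ and $W=K-v(\lambda)$ on $S$. If $r$ is atomless then $S=\{r\ge\underline r\}$. The last claim follows by applying this to the optimal $\X$-based scheme, with $w=0$ if its outcome is inactive.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rt}}
\begin{proof}
Under a revenue threshold, $T$ is a strictly decreasing function of $u$, the same at every $x$. Suppose that $T>K$ on a set of positive measure. There $h=1$ and $u>1$. Then $T>K$ also on $\{u\le1\}$, which forces $u>1$ there. So $u>1$ almost everywhere, contradicting $\E u=1$. Hence $T\le K$.

If $\{T=K\}$ is null, then $m=1$ and $u=s=u_1$. Otherwise $u$ equals a constant $\ell\ge ms$ on $\{T=K\}$, and $u=ms>\ell$ elsewhere. Since $\E\max\{\ell,ms\}=1$ and $P(ms\le\ell)>0$, we get $\ell=\ell(m)$. So $u=u_m$ and $\{T<K\}=A_m$.

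For the converse take $\underline v=v(\ell(m))$ and $w=\Delta(m)/G(A_m)$. In \eqref{eq:TK} this gives $K=v(\ell(m))+w$, so $h=(\ell(m)-ms)_+$ is an equilibrium. The total payment is $w\,(1-mG(A_m))$, which yields \eqref{eq:rtprofit}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:never}}
\begin{proof}
Take an active optimal outcome with plan $(h,A)$. The support of $s$ has no gap, so $\esssup_Ss=\essinf_As=:\sigma$. Since $h>0$ on $S$, we have $m\sigma\le\lambda$.

Suppose that $m\sigma=\lambda$. For small $\epsilon>0$ the set $C:=S\cap\{ms\ge\lambda-\epsilon\}$ has positive measure, and $h\le\epsilon$ on it. Add $C$ to $A$ and set $h=0$ there. The share rises by at most $\epsilon P(C)$, so it stays below $m_0$. Supply moves by at most $2\epsilon P(C)$ in $L^1(P)$, so $\E f(u)$ changes by $O(\epsilon P(C))$.

By \eqref{eq:klower}, $K>v(\lambda)$. Since $k$ is decreasing in $m$, \eqref{eq:swap} shows that $k$ falls by at least $G(C)\,(K-v(\lambda-\epsilon))$. For small $\epsilon$ this exceeds a fixed positive multiple of $P(C)$. So $J$ rises, a contradiction.

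We can therefore choose $t$ with $m\sigma<t<\min\{\lambda,1+m\sigma\}$. The sets $A\cap\{u<t\}$ and $S\cap\{u>t\}$ both have positive measure. Raw revenue is higher on the first, yet $T<K$ on the first and $T=K$ on the second. So $T$ is not a nondecreasing function of $V$. Under a revenue threshold it is such a function, and if $\Pi^*>\Pi_0$ then every optimal outcome is active.
\end{proof}

\subsection{Proof of Proposition \ref{prop:half}}
\begin{proof}
We may assume $\Pi^*>\Pi_0$. Let $\bar m<m_0$ be the share in an optimal outcome, and put
\[
\delta:=\Delta(\bar m)>0,\qquad H(m):=\gamma F(m)-(1-m)\delta .
\]
By \eqref{eq:klower} and \eqref{eq:mean},
\[
\Pi^*\le F(\bar m)+\bar mc-v(\ell(\bar m))-\delta=H(\bar m).
\]
Let $m^*$ maximize the continuous concave function $H$ on $[\bar m,1]$. Then $H(m^*)\ge\Pi^*$. Also $0<H(1)=\gamma F(1)\le\Pi_0$, so $m^*<1$.

\emph{Part 1 (A single threshold):} Fix $m\in(m^*,1)$. By concavity of $f$,
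\[
F(m)-F(m^*)\ge\E\big[(f'(u_m)-f'(\ell(m)))(u_m-u_{m^*})\big]\ge-(m-m^*)f'(\ell(m))\,G(A_m).
\]
For the second inequality, note that the first factor vanishes off $A_m$. On $A_m$ it lies in $[-f'(\ell(m)),0]$, and the second factor is at most $(m-m^*)s$. Since $H(m)\le H(m^*)$, we obtain
\[
\delta\le\gamma f'(\ell(m))\,G(A_m).
\]
In particular $G(A_m)>0$. If $m\le m_0$, then \eqref{eq:rtprofit} and $\Delta(m)\le\delta$ give
\begin{equation}\label{eq:single}
\PRT\ge H(m)-\gamma(1-\alpha)\,\ell(m)^{-\alpha}G(A_m^c).
\end{equation}
If $m>m_0$ this holds as well, because $\PRT\ge\Pi_0\ge\gamma F(m)\ge H(m)$.

\emph{Part 2 (Averaging):} Let $m_t:=m^*+(1-m^*)t$, and let $\mu$ be the probability measure $\alpha t^{\alpha-1}dt$ on $(0,1)$. Its mean is $\alpha/(1+\alpha)$, so concavity gives
\[
\int H(m_t)\,d\mu\ge\frac{H(m^*)+\alpha H(1)}{1+\alpha}.
\]
Fix $x$. The values of $t$ with $x\notin A_{m_t}$, that is, with $m_ts(x)\le\ell(m_t)$, form an initial segment of $(0,1)$. If it is nonempty, let $\bar t$ be its right endpoint. On the segment, $\ell(m_t)\ge\ell(m_{\bar t})\ge m_{\bar t}\,s(x)\ge\bar t\,s(x)$. Therefore
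\[
\int\ell(m_t)^{-\alpha}\,\one[x\notin A_{m_t}]\,d\mu\le\big(\bar t\,s(x)\big)^{-\alpha}\,\bar t^{\,\alpha}=s(x)^{-\alpha}.
\]
Now $\int s^{-\alpha}dG=F(1)$. Integrating \eqref{eq:single} against $\mu$ and using Fubini's theorem,
\[
\PRT\ge\frac{\Pi^*+\alpha H(1)}{1+\alpha}-(1-\alpha)H(1).
\]
Thus $\Pi^*\le(1+\alpha)\PRT+(1-\alpha-\alpha^2)H(1)$. The claim follows from $0<H(1)\le\PRT$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:blind}}
\begin{proof}
\emph{Part 1 (The share $m_0$):} If $m_0=1$, then $V^\circ=v(s)$ is atomless and $\overline V=v(\ell(1))$. If $m_0<1$, then $A_{m_0}^c$ has positive measure, and $V^\circ=v(\ell(m_0))=\overline V$ there. In that case $\Delta(m_0)=0$, and \eqref{eq:mean} reads $\E[u^\circ V^\circ]=\overline V-m_0c$.

\emph{Part 2 (Admissible pairs give plans):} Let $(\tau,\hat v)$ be admissible and put $m=\tau m_0$. Since $\hat v\le\overline V$, we have $u^\circ=m_0s$ on $A$. Hence $G(A)=Q/m_0$ and $k(m,A)=\hat K$. Off $A$,
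\[
ms\le\tau u^\circ\le\tau(\kappa/\hat v)^{1/\alpha}\le\hat\lambda\le1 .
\]
So $h:=(\hat\lambda-ms)\one_{A^c}$ is a strategy, and $\E h=1-\tau Q-m(1-G(A))=1-m$. Thus $(h,A)$ is a plan, and $\hat\Pi(\tau,\hat v)=J(h,A)\le\Pi^*$. If equality holds, Part 5 of \S\ref{app:opt} shows that the stated scheme implements this plan as its unique equilibrium.

\emph{Part 3 (The optimum is admissible):} It remains to find an admissible pair with $\hat\Pi=\Pi^*$ when $\Pi^*>\Pi_0$. Take an optimal outcome, necessarily active, with plan $(h,A)$ and share $m<m_0$.

We claim that $A\subset A_{m_0}$. If $m_0=1$, then $A_{m_0}$ has full measure because $s$ is atomless. Let $m_0<1$ and $\sigma_0:=\ell(m_0)/m_0$, and suppose that $A\cap\{s\le\sigma_0\}$ has positive measure. As $A$ is sorted, $A\supset A_{m_0}$. As $v(ms)\le K$ on $A$, also $K\ge v(m\sigma_0)$. Using the homogeneity of $v$ and $\Delta(m_0)=0$,
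\[
c=\int_A(K-v(ms))\,dG\ge\int_{A_{m_0}}\big(v(m\sigma_0)-v(ms)\big)\,dG=(m_0/m)^\alpha c>c .
\]
This contradiction proves the claim.

Let $\sigma:=\esssup_Ss$, so that $A=\{s>\sigma\}$ by atomlessness. Put $\tau:=m/m_0$ and $\hat v:=v(\max\{\ell(m_0),m_0\sigma\})\le\overline V$. Then $\{V^\circ<\hat v\}=A_{m_0}\cap\{s>\sigma\}=A$. By Proposition \ref{prop:flat}, $u=\lambda\le1$ on $S$, and $\E u=1$ gives $\lambda=\hat\lambda$. Finally,
\[
\tau(\kappa/\hat v)^{1/\alpha}=\max\{\tau\ell(m_0),m\sigma\}\le\lambda,
\]
because $\lambda\ge\ell(m)\ge\ell(m_0)$ and $ms<\lambda$ on $S$. So the pair is admissible and its plan is $(h,A)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:notflat}}
\begin{proof}
Since $\theta+\alpha=a$ and $1-\alpha=2\theta$, the interval in \eqref{eq:cost} is nonempty exactly when
\[
\kappa<\frac{2\theta}a\left(\frac1{f(a)}-1-\frac{\theta^2}a\right).
\]
By concavity $f(a)\le1-2\theta^2$. So the right side is at least
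\[
\frac{2\theta^3(1-2\theta+2\theta^2)}{a^2(1-2\theta^2)}=1-\gamma_2(\alpha),
\]
and a solution $c$ exists. Fix one, and suppose that for infinitely many $n$ some optimal outcome has a payment $w\one_B$. Write $(h,A)$ for its plan, $S=A^c$, and $m_n$ for its share. We suppress $n$ in $h,A,S,K$ and $G$. The normalizing constant of $g_n$ tends to $1$.

\emph{Part 1 (Shape of the outcome):} By \S\ref{app:opt}, the plan attains $J^*$, the set $A$ is sorted, and \eqref{eq:equality} holds. So $A=[1-\phi_n,1]$ with $0<\phi_n\le m_n$. For large $n$ we have $\phi_n<1$. Otherwise $u=s$ and $v(s)<K=c+\kappa F(1)\le c+\kappa$ almost everywhere, which fails on $[0,1/n)$.

Supply equals a constant $\lambda_n$ on $S$. This follows from \eqref{eq:form} if the outcome is active, and from $v(u)=K$ on $S$ if it is not. Since $h=\lambda_n-m_ns\le1$ on $S$ and $s$ is strictly increasing, we get $h<1$ on $S$ and $\lambda_n\le1+g_n(0)$. Pass to a subsequence with $m_n\to m$, $\phi_n\to\phi$ and $\lambda_n\to\lambda\le1$.

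\emph{Part 2 (The limiting share is one):} By H\"older's inequality, the interval $[1-1/n,1]$ contributes at most $n^{-\alpha}$ to $\E f(u)$. It holds content of mass at least $m\theta-o(1)$. Applying H\"older's inequality to its complement,
\[
\limsup\E f(u)\le f(1-m\theta)\le f(a)+(1-m)\theta f'(a).
\]
On the other hand, $\E f(u)+m_nc-K=\Pi^*\ge\gamma F(1)\to\gamma f(a)$. Therefore
\begin{equation}\label{eq:Kupper}
\limsup K\le\kappa f(a)+(1-m)\theta f'(a)+mc .
\end{equation}
By \eqref{eq:cost}, $c<1-f(a)\le\theta f'(a)$. So the right side of \eqref{eq:Kupper} is at most $\kappa f(a)+\theta f'(a)<c/\theta$. If $\phi=0$, then $\limsup G(A)\le\theta$ and $\liminf K\ge c/\theta$, a contradiction. Hence $m\ge\phi>0$.

Put $b:=ma$ and $\Theta:=\theta+\phi a$. Then $G(A)\to\Theta$ and $\int_Av(m_ns)\,dG\to\phi a\,v(b)$, so
\[
K\to v(b)+\frac{c-\theta v(b)}\Theta .
\]
We have $v(m_ns)<K$ on $A$, and $A$ overlaps $[1/n,1-1/n)$, where $s\to a$ uniformly. So the limit is at least $v(b)$, that is, $c\ge\theta v(b)$. Next, $\E u=1$ gives $1=m\Theta+\lambda(1-\phi)$, and so $\phi\le m\Theta$. Hence $\Theta\le\theta+b\Theta$, or $1/\Theta\ge(1-b)/\theta$. Using $1-b=1-m+m\theta$ and $f(b)\ge mf(a)$,
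\[
\lim K\ge(1-b)\frac c\theta+\kappa f(b)\ge(1-m)\frac c\theta+mc+\kappa mf(a).
\]
With \eqref{eq:Kupper} this gives $(1-m)\big(c/\theta-\kappa f(a)-\theta f'(a)\big)\le0$. By \eqref{eq:cost}, $m=1$.

\emph{Part 3 (A profitable change):} Add $\epsilon(1-h)/\int_S(1-h)\,dP$ to $h$ on $S$. For small $\epsilon>0$ this is a plan with share $m_n-\epsilon$, and the content mass on $S$ rises by $\epsilon G(A)$. The derivative of $J$ at $\epsilon=0$ cannot be positive, so by \eqref{eq:rho}
\[
f'(\lambda_n)\,G(A)-(1-\alpha)\rho\,G(A)\le c+\alpha\kappa\rho/m_n .
\]
Here $\liminf f'(\lambda_n)\ge1-\alpha$ and $\rho\,G(A)\to\phi f(a)$. Hence
\[
(1-\alpha)\big(\Theta-\phi f(a)\big)\le c+\alpha\kappa f(a)\,\phi/\Theta .
\]
But $\phi\le\Theta$, and $\Theta-\phi f(a)=\theta-\phi(f(a)-a)\ge1-f(a)$. This contradicts the upper bound in \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tight}}
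\begin{proof}
All limits are as $\alpha\to0$. Both $\varepsilon^\alpha$ and $\varepsilon^{1-\alpha}$ tend to zero, so
\[
\int_{I_1\cup I_3}f(s)\,dP\to0,\qquad\int_{I_2}f(s)\,dP\to\zeta^2,\qquad G(I_3)\to1-\zeta^2 .
\]
The choice of $c$ gives $1-c-\kappa\zeta^2=(2-\zeta^2)\gamma\zeta^2$.

Take any revenue-threshold outcome. By Lemma \ref{lem:rt}, the set $A=\{T<K\}$ is $I_3$, $I_2\cup I_3$ or $\X$, and $T=K$ off $A$. Using $u\le s$ on $A$, and $f(u)\le\alpha+u$ off $A$,
\[
\Pi\le\gamma\int_Af(s)\,dP+\alpha+(1-K)\int_{A^c}u\,dP .
\]
If $A=I_3$, then $K\ge c/G(I_3)\to1-\gamma\zeta^2$, so $\Pi\le\gamma\zeta^2+o(1)$. If $A\supset I_2$, then $u<m\zeta\le\zeta$ off $A$, and $K\ge c+\int_{I_2}v(ms)\,dG\ge c+\kappa\zeta^2$. So $\Pi\le\gamma\zeta^2+2\gamma\zeta^3+o(1)$. The error terms do not depend on the outcome, and therefore
\[
\limsup\PRT\le(1+2\zeta)\,\gamma\zeta^2 .
\]

Now take $h=\one_{I_1}$ and $A=I_2\cup I_3$, so that $m=\zeta+\varepsilon$. Then $k:=k(m,A)\to c+\kappa\zeta^2>\kappa$, while $\sup v(u)=v(m\zeta)\to\kappa$. For small $\alpha$, the function $W:=(k-v(u))\one_{I_1}$ is thus an $\X$-based scheme. It gives $K=k$, with $T=K$ on $I_1$ and $T<K$ on $A$, so $h$ is an equilibrium. Its profit is at least
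\[
\int_{I_1}\big(f(u)-ku\big)\,dP\to(1-\zeta)(2-\zeta^2)\,\gamma\zeta^2 .
\]
This proves the bound on the ratio, and that bound tends to $2$ as $\zeta\to0$.
\end{proof}

\end{document}
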